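# How Many Low-Frequency Eigenvectors Does It Take to See Heterophily?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Laplacian positional encodings (LPEs) keep the first $k$ eigenvectors of the graph Laplacian. They are considered uninformative on heterophilous graphs, where the labels align with the last eigenvectors. We show that this is a limitation of linear readouts. On a heterophilous stochastic block model with $n$ nodes and average degree $d\ge\mathrm{polylog}\,n$, thresholding inner products of the first $O(d\log n)$ eigenvectors recovers every edge, and hence every label. Under constant noise, this order is optimal for recovering the edges. For denser graphs, a quadratic readout recovers the labels from $n^{1/2+\varepsilon}$ eigenvectors, through the variances of the edges. For $d\ge n^{2/5+\varepsilon}$ we prove a matching lower bound against all classifiers: the noisy encoding of a new node passes from uninformative to decisive at $k=\min(d,\sqrt n)\,n^{o(1)}$.

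## 1 INTRODUCTION

Graph transformers learn about the input graph largely through positional encodings, and the standard choice is the first $k$ eigenvectors of the normalized Laplacian (Dwivedi and Bresson, 2021; Kreuzer et al., 2021). Ito et al. (2025) argue that this choice is unsuited to heterophily. On a heterophilous stochastic block model (SBM), the communities appear in the last eigenvectors, so they propose to learn from the full spectrum.

Their negative result takes $k$ equal to the number of communities, and its argument concerns the expected Laplacian. In practice $k$ is a free parameter, the eigenvectors come from the observed graph, and a nonlinear network reads them. This leaves open whether low-frequency encodings contain heterophilous labels, and how large $k$ must be if they do.

Two effects suggest that they do. First, each low eigenvector has correlation about $2/\sqrt d$ across an edge, and this accumulates over $k$ coordinates. Second, the empirical covariances of the encodings of the two classes differ by about $n^{-1/2}$ in each of $k^2$ entries. The first effect should become visible near $k=d$, and the second near $k=\sqrt n$. Proving this requires control of eigenvectors that have no eigengap and no counterpart in the expected Laplacian. Our contributions are as follows.

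- **Low Frequencies Contain the Whole Graph.** The Gram matrix of the first $O(d\log n)$ eigenvectors approximates a multiple of the adjacency matrix in every off-diagonal entry. At polylogarithmic degree, polylogarithmically many eigenvectors suffice.
- **A Second Route to the Labels.** When $d\gg\sqrt n$, a quadratic readout needs only $n^{1/2+\varepsilon}$ eigenvectors.
- **A Matching Lower Bound.** For $d\ge n^{2/5+\varepsilon}$, polynomially fewer than $\min(d,\sqrt n)$ eigenvectors leave every classifier at chance on a new node, even if it knows the training graph and all its labels.

## 2 BACKGROUND

We first define the graph model and the encodings, and then the two classification settings.

### 2.1 Heterophilous SBMs and LPEs

Fix $\theta\in(-1,0)$ and $\varepsilon\in(0,1/10)$. Labels $\sigma\in\{\pm1\}^n$ split the nodes into two equal classes. Distinct nodes $v,a$ are joined independently with probability
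$$p_{va}=(1+\theta\sigma_v\sigma_a)\,d/n,\qquad (\log n)^{C_0}\le d\le n^{1-\varepsilon},$$
where $C_0=C_0(\varepsilon)$ is a large constant. Let $A$ and $D$ be the adjacency and degree matrices. The Laplacian $I-D^{-1/2}AD^{-1/2}$ has eigenvalues $0=\ell_0\le\ell_1\le\cdots$ and orthonormal eigenvectors $u_0,u_1,\dots$, with signs and bases chosen arbitrarily. The LPE of $v$ and its noisy version are
$$x_v=\sqrt n\,\big(u_1(v),\dots,u_k(v)\big),\qquad \tilde x_v=x_v+\tau Z_v,$$
where $k\le n^{1-\varepsilon}$, the constant $\tau\ge0$ is fixed, and the $Z_v\sim\mathcal N(0,I_k)$ are independent. The coordinates of $x_v$ have mean square one, so $\tau>0$ rules out decoders that rely on high numerical precision.

### 2.2 Node Classification

**Transductive setting.** Labels are revealed on a fixed set $V_{\rm tr}$ containing a fraction $\gamma\in(0,1)$ of each class. The other nodes are test nodes.

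**Out-of-sample setting.** The graph, its eigenvectors and all its labels are known. A new node $*$ with a uniformly random label attaches according to the model, and we observe
$$\tilde x_*=x_*+\tau Z_*,\qquad x_*=\sum_{a\sim *}x_a/\sqrt{D_{aa}}.$$
This is the Nyström extension (Bengio et al., 2004) without its coordinate scalings, which here all equal $1/2+o(1)$. We write $\mathrm{Acc}(k)$ for the accuracy of the Bayes-optimal prediction of $\sigma_*$.

## 3 ANALYSIS OF LPEs

In this section, we compare linear readouts with readouts based on inner products. Linear readouts do fail.

**Proposition 3.1.** *With high probability, $\sum_{i=1}^k\langle u_i,\sigma\rangle^2=o(n)$.*

Inner products, which are what an attention layer computes, behave differently.

**Theorem 3.2.** *Let $k\ge d$. There is $C=C(\theta,\tau)$ such that, with high probability,*
$$\max_{v\ne a}\left|\frac{\sqrt d}{2k}\langle\tilde x_v,\tilde x_a\rangle-A_{va}\right|\le C\sqrt{\frac{d\log n}{k}}+o(1).$$
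*In particular, if $k\ge C'd\log n$ for a large constant $C'$, then $v\sim a$ if and only if $\langle\tilde x_v,\tilde x_a\rangle\ge k/\sqrt d$.*

By Chernoff's bound, one hard attention step,
$$\hat\sigma_v=-\operatorname{sign}\sum_{a\in V_{\rm tr}}\sigma_a\mathbf 1\{\langle\tilde x_v,\tilde x_a\rangle\ge k/\sqrt d\},$$
then labels every test node correctly. Without training labels, one can run an exact community detection algorithm (McSherry, 2001) on the reconstructed graph. For reconstruction, the order of $k$ is optimal.

**Proposition 3.3.** *If $\tau>0$ and $k=o(d\log n)$, every estimator based on $(\tilde x_v)_v$ and $\sigma$ recovers $A$ with probability $o(1)$.*

We prove these three results in Appendix B.

## 4 HOW MANY EIGENVECTORS THE LABELS NEED

Recovering the labels can be easier than recovering the graph. We first give a readout whose dimension does not grow with $d$, and then show that the two readouts together are optimal.

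### 4.1 A Quadratic Readout

Following Ito et al. (2025), we weight each eigenvector by a function of its eigenvalue. Define
$$\Lambda_\theta=\sum_{r\ge1}r^2\theta^{r-1}=\frac{1+\theta}{(1-\theta)^3}\in(0,1).$$

**Theorem 4.1.** *Let $d,k\ge n^{1/2+\varepsilon}$. There are weights $f_i\in[0,1]$, given by a deterministic function of $\ell_i$, such that with high probability the scores*
$$s_v=\sum_{a\in V_{\rm tr}}\sigma_a\Big(\sum_{i=1}^kf_i\,\tilde x_v[i]\,\tilde x_a[i]\Big)^2$$
*satisfy $s_v=s_0+(\Lambda_\theta-1+o(1))\,c_n\sigma_v$, where $s_0$ and $c_n>0$ do not depend on $v$. This holds for every test node if $\tau=0$, and for all but $o(n)$ test nodes if $\tau>0$.*

Splitting the test nodes at the median score therefore recovers their labels. The signal comes from the different variances of edges within and between classes. The difference in their means, which creates the last eigenvector, enters the proof only as an error term.

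### 4.2 The Threshold

**Theorem 4.2.** *Let $\tau>0$.*

1. *If $k\ge\min(C'd\log n,\;n^{1/2+\varepsilon})$, then $\mathrm{Acc}(k)\to1$.*
2. *If $d\ge n^{2/5+\varepsilon}$ and $k\le n^{-\varepsilon}\min(d,\sqrt n)$, then $\mathrm{Acc}(k)\to1/2$.*

We prove Theorems 4.1 and 4.2 in Appendix C. For $d=n^\alpha$ with $2/5<\alpha<1$, the critical exponent of $k$ is exactly $\min(\alpha,1/2)$. Part 2 supports the conclusion of Ito et al. (2025) for small $k$, now for the observed Laplacian and arbitrary classifiers. Part 1 shows where that conclusion ends.

## 5 RELATED WORK

Müller and Morris (2024) introduced adjacency-identifying encodings and obtained them by factorizing the Laplacian, which uses its whole spectrum. Siraudin and Morris (2026) build autoencoders on this notion. Flora et al. (2026) study the expressivity of truncated encodings, and Nguyen-Cong et al. (2026) study reconstruction from spectral embeddings. Chanpuriya et al. (2020) construct exact low-dimensional embeddings of bounded-degree graphs that are not spectral. In contrast, Theorem 3.2 gives the optimal order of truncation for the standard encoding of a random graph.

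The correlation across an edge is the one predicted by Gaussian waves on regular graphs (Backhausz and Szegedy, 2019). He et al. (2025) prove Gaussian limits for extremal adjacency eigenvectors of sparse graphs. We need bounds for growing numbers of Laplacian eigenvectors that hold for all pairs of nodes. Our resolvent estimates follow the method of Erdős et al. (2013), which Huang and Landon (2020) adapted to the unnormalized Laplacian.

The overlaps behind Theorem 4.1 are of the kind studied in eigenstate thermalization, where products of two resolvents are the main tool (Cipolloni et al., 2021, 2023; Erdős and Riabov, 2024). Those works treat dense matrices with independent entries. Our lower bound uses Hermite moment comparison, as in work on Gaussian mixtures (Wu and Yang, 2020).

## 6 CONCLUSION

On heterophilous SBMs, low-frequency encodings are nearly orthogonal to the labels, yet they determine the labels once $k$ exceeds roughly $\min(d,\sqrt n)$. Our results are asymptotic and concern two balanced classes. The lower bound for labels is proved only for out-of-sample nodes and $d\ge n^{2/5+\varepsilon}$. Extending it to smaller degrees and to the transductive setting remains open.

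# Supplementary Material

## A RESOLVENT ESTIMATES

### A.1 Background, Definitions, and Lemmas

We allow the class sizes to differ from $n/2$ by $O(1)$, keeping all normalizations fixed. Every estimate then also applies after adding or deleting a node.

An event has *very high probability* if its complement has probability smaller than every power of $n$. We write $X\prec Y$, or $X=O_\prec(Y)$, if $|X|\le(\log n)^CY$ with very high probability, uniformly in nodes and spectral parameters. The exponent $C$ does not depend on $C_0$. Put $\delta=d^{-\varepsilon/20}$, and take $C_0$ so large that $\delta^{1/8}$ absorbs all these logarithms. For a matrix, $\|\cdot\|_*$ is the trace norm.

Set
$$b^2=d-(1+\theta^2)d^2/n,\quad H=A/b,\quad W=H-\mathbb EH,\quad \Delta=D/d,\quad \Sigma=\operatorname{diag}\sigma.$$
For $v\neq a$, the variance of $H_{va}$ is $s_{va}=(1+\vartheta\sigma_v\sigma_a)/n$, where $\vartheta=\theta+o(1)$. The diagonal entries of $\Delta$ satisfy $\Delta_v-1\prec d^{-1/2}$.

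Let $\lambda_i=(d/b)(1-\ell_i)$ and $\phi_i=\Delta^{-1/2}u_i$. For $z=E+i\eta$, define
$$G=(H-z\Delta)^{-1}=\sum_i\frac{\phi_i\phi_i^\top}{\lambda_i-z},\qquad g=\frac1n\operatorname{tr}\Delta G=\frac1n\sum_i\frac1{\lambda_i-z}.$$
The Ward identity reads $\eta G^*\Delta G=\operatorname{Im}G$. Let $m$ be the Stieltjes transform of the semicircle law, so that $1+zm+m^2=0$ and $|m|\le1$.

We use Theorem 2.6 and inequality (2.4) in the arXiv version of Benaych-Georges et al. (2020). Suppose a symmetric matrix has independent centered entries bounded by $1/q$, with $2\le q\le cn^{1/13}$, variances $O(1/n)$, and row sums of variances at most one. Then its norm has mean at most $2+C\sqrt{\log n}/q$, and deviates from its mean by $t$ with probability at most $2e^{-cq^2t^2}$.

We take $q\asymp d^{1/13}$. The matrix $\mathbb EH$ has only one positive eigenvalue and is within $O(\sqrt d/n)$ of rank two. Hence, with very high probability,
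$$\|W\|\le2+\delta/4,\qquad \lambda_1\le2+\delta/2,\qquad |\lambda_i|\le3\ \text{ except for the two extreme indices}.\tag{1}$$

**Deleting a node.** A superscript $v$ refers to the graph with $v$ deleted, with its own degrees and with matrices padded by zeros. Write $h=He_v=\bar h+w$, where $\bar h=\mathbb Eh$. Thus $w$ is independent of $G^v$. Let $S$ be the set of neighbors of $v$, and $\Pi_S$ the corresponding coordinate projection.

Removing row and column $v$ from $H-z\Delta$ gives $H^v-z\Delta^v-(z/d)\Pi_S$. Let $\hat G$ be its inverse and put $\zeta=\hat Gh$. The Schur complement and resolvent formulas give
$$\begin{gathered}G=\hat G+G_{vv}(e_v-\zeta)(e_v-\zeta)^\top,\qquad -1/G_{vv}=z\Delta_v+h^\top\zeta,\\ \hat G-G^v=\tfrac zd\hat G\Pi_SG^v,\qquad \zeta=G^v(h+\xi),\qquad \xi=\tfrac zd\Pi_S\zeta.\end{gathered}\tag{2}$$

**Lemma A.1.** *Let the scalars or vectors $c_a$ and the matrix $M$ be independent of $w$. Let $M_\bullet$ be the largest Euclidean norm of a row or column of $M$. Then*
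$$\Big\|\sum_aw_ac_a\Big\|\prec\frac{\max\|c_a\|}{\sqrt d}+\Big(\frac1n\sum_a\|c_a\|^2\Big)^{1/2},\qquad \sum_a(w_a^2-s_{va})M_{aa}\prec\frac{\max|M_{aa}|}{\sqrt d},$$
$$\sum_{a\ne j}w_aM_{aj}w_j\prec\frac{\max|M_{aj}|}{d}+\frac{M_\bullet}{\sqrt{nd}}+\frac{\|M\|_F}{n}.$$

*Proof.* The first bound is Bernstein's inequality in Hilbert space (Pinelis, 1994). It gives the second, since
$$w_a^2-s_{va}=(1-2p_{va})w_a/b.\tag{3}$$
For the third, replacing one copy of $w$ by an independent copy $w'$ changes tail bounds only by absolute constants (de la Peña and Montgomery-Smith, 1995). Set the diagonal of $M$ to zero. Apply the first bound to $w^\top(Mw')$, and then to the entries and the norm of $Mw'$. ∎

**Lemma A.2.** *Let $\alpha_i=\langle\phi_i,\frac d{nb}(\mathbf 1\pm\theta\sigma)\rangle$, with either sign. With very high probability,*
$$\sum_i\frac{\alpha_i^2}{1+\lambda_i^2}\le\frac Cn,\qquad\sum_{|\lambda_i-2|\le\delta}\alpha_i^2\prec\frac\delta n.$$

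*Proof.* Let $e$ be $2/n$ times the indicator of the corresponding class. By (1), $\frac d{nb}(\mathbf 1\pm\theta\sigma)=He+e'$ with $\|e\|+\|e'\|=O(n^{-1/2})$. Then $\alpha_i=\lambda_i\phi_i^\top\Delta e+\phi_i^\top e'$, and Parseval's identity gives the first bound.

For the second, let $\phi$ be a unit vector in the span of the eigenvectors concerned, so that $\|H\phi-2\phi\|\prec\delta$. Let $\Pi$ project onto $\operatorname{span}(\mathbf 1,\sigma)$. Up to $O(\sqrt d/n)$, the matrix $\mathbb EH$ acts on this plane, with singular values of order $\sqrt d$. Therefore
$$\sqrt d\,\|\Pi\phi\|\prec\|\Pi W\phi\|+\delta,\qquad \|(I-\Pi)W\phi\|\ge2-O_\prec(\delta).$$
Since $\|W\|\le2+\delta$, Pythagoras gives $\|\Pi W\phi\|^2\prec\delta$. Hence $d\|\Pi\phi\|^2\prec\delta$, which implies the claim. ∎

Applied to the graph without $v$, the first bound gives, for bounded $z$,
$$\|G^v\bar h\|\le\frac C{\sqrt n\,\eta},\qquad |(G^v\bar h)_a|\le C\frac{1+\|G^ve_a\|}{\sqrt n},\qquad |\bar h^\top G^v\bar h|\le C\frac{\eta^{-1}+\sqrt d}{n}.\tag{4}$$

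### A.2 A Local Law

Define the control parameters
$$\Psi=\frac{1+\max_{v,a}(\|Ge_a\|+\|G^ve_a\|)}{\sqrt n}+\frac1{n\eta},\qquad \beta=d^{-1/2}+\Psi,\qquad \chi=d^{-1}+\Psi.$$
Degree normalization cancels the leading fluctuation of $G_{aa}$, which is why $\chi$ appears below in place of $\beta$.

**Lemma A.3.** *Let $\eta_*=(\log n)^{C_1}/n$, with $C_1$ a large absolute constant. For $1\le E\le2+\delta$ and $\eta_*\le\eta\le1$,*
$$\Psi^2\prec\frac{\min(1,\operatorname{Im}g+\chi)}{n\eta},\qquad |\Delta_aG_{aa}-g|+|g-g^v|+|1+zg+g^2|\prec\chi,$$
$$\zeta_a=gh_a+O_\prec(\chi),\qquad \|\xi\|_1\prec\beta,\qquad |g-m|\prec\min\Big(\frac\chi{\operatorname{Im}m},\ \sqrt\chi+\sqrt{(E-2)_+}\Big).$$
*The same holds with $W$ in place of $H$, keeping $\Delta$ and taking $\bar h=0$.*

*Proof.* Fix $\delta_0\le1/20$ with $(1+2\delta_0)^2|\theta|<1$. Call $z$ *good* if all entries of $G-mI$, and of every $G^v-mI$ outside row and column $v$, are at most $\delta_0$ in modulus. Points with $\eta=3/\delta_0$ are good.

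We show that at a good point the conclusions hold and these entries are $o(1)$. Lemma A.1 applies simultaneously on a grid of mesh $n^{-10}$, and the resolvents are $O(n^2)$-Lipschitz. Goodness therefore propagates down to $\eta_*$.

*Off-diagonal entries.* At a good point, the Ward identity gives $\Psi\le C(n\eta)^{-1/2}$. Lemma A.1 and (4) give $(G^vh)_a\prec\beta$.

We also have $\|(z/d)\Pi_SG^v\Pi_S\|\le1/2$. For $\eta\ge1$ this follows from $\|G^v\|\le2/\eta$, and for $\eta\le1$ from goodness and $|S|\le2d$. By (2), $\|\Pi_S\zeta\|\prec\sqrt d\,\beta$. Thus $\|\xi\|_1\prec\beta$, and then $\zeta_a\prec\beta$ and $G_{va}\prec\beta$.

It follows that $\hat G_{aj}-G_{aj}\prec\beta^2$ for $a,j\ne v$. The formula for $\hat G-G^v$ first bounds its entries by $O_\prec(\beta)$. Using it again gives
$$G^v_{aj}-G_{aj}\prec\beta^2.$$

*Diagonal entries.* By Lemma A.1 and (4), $h^\top\zeta=\sum_aw_a^2G^v_{aa}+O_\prec(\chi)$. By (3),
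$$\sum_a(w_a^2-s_{va})=\Delta_v-1+O_\prec(n^{-1/2}).$$
Put $g_0=n^{-1}\operatorname{tr}G$, $g_1=n^{-1}\operatorname{tr}\Sigma G$ and $\Omega=\max|G_{aa}-G_{jj}|$. Apply Lemma A.1 after subtracting one diagonal entry of $G^v$ from all the others. This yields
$$-1/G_{vv}=\Delta_v(z+g_0)+\vartheta\sigma_vg_1+O_\prec(\chi+\Omega/\sqrt d).\tag{5}$$
Since $2|g_1|\le\Omega+O(1/n)$, subtracting (5) at two nodes gives $\Omega\le(1+\delta_0)^2|\vartheta|\Omega+O_\prec(\beta)$. Hence $\Omega\prec\beta$, and
$$-1/(\Delta_vG_{vv})=z+g_0+\vartheta\sigma_vg_1+O_\prec(\chi).$$
The class averages of $\Delta_a-1$ are $O_\prec((nd)^{-1/2})$. So the class averages of $G_{aa}$ and $\Delta_aG_{aa}$ differ by $O_\prec(\chi)$. The same contraction now shows that the oscillation of $\Delta_aG_{aa}$ is $O_\prec(\chi)$. The first line of the lemma follows, using the Ward identity for $\Psi$.

In $\zeta_a=(G^v(h+\xi))_a$, the term $w_aG^v_{aa}$ equals $gh_a+O_\prec(\chi)$. The remaining terms are $O_\prec(\chi)$ by Lemma A.1, (4) and the off-diagonal bounds.

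*Identifying $g$.* We have $(g-m)(g-1/m)\prec\chi$ and $|g-1/m|\ge\operatorname{Im}m$, which gives the first bound on $|g-m|$. If $g$ is closer to $1/m$ than to $m$, then $\operatorname{Im}m\prec\sqrt\chi$. The second bound follows from
$$|m-1/m|=|z^2-4|^{1/2}\le C\big(\operatorname{Im}m+\sqrt{(E-2)_+}\big).$$
In particular $g=m+o(1)$, which closes the induction. ∎

Since $\operatorname{Im}G_{aa}=O(1)$ in this domain,
$$\sum_{|\lambda_i-E|\le\eta}\phi_i(a)^2\le C\eta.\tag{6}$$
Thus $\phi_i(a)^2\prec1/n$ whenever $\lambda_i\in[1,3]$. For $E\ge3/2$, the other eigenvalues contribute $O(\eta)$ to $\operatorname{Im}G_{aa}$, while $\operatorname{Im}g\ge c\eta$. With $\iota=\operatorname{Im}g+\operatorname{Im}g^v$, we obtain
$$|\operatorname{Im}G_{aj}|+|\operatorname{Im}G^v_{aj}|\prec\iota,\qquad \|Ge_a\|^2+\|G^ve_a\|^2+\|G-G^v\|_*\prec\iota/\eta.\tag{7}$$
The trace norm bound follows by summing the rank-one terms in (2).

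## B PROOFS FOR GRAPH RECONSTRUCTION

**Proof of Proposition 3.1.** Lemma A.2 and (1) give $\sum_{i=1}^k\langle\phi_i,\sigma\rangle^2=O(n/d)$. Also $\|(\Delta^{1/2}-I)\sigma\|^2\prec n/d$, and $u_i=\Delta^{1/2}\phi_i$. ∎

**Proof of Theorem 3.2.** Let $K=\sum_{i=1}^k\phi_i\phi_i^\top$, so that $\langle x_v,x_a\rangle=n\sqrt{\Delta_v\Delta_a}\,K_{va}$. We bound errors by multiples of $\iota$, whose integral counts eigenvalues. This avoids having to locate the spectral edge precisely.

*Step 1: smoothing the projector.* Integrate $\operatorname{Im}g(E+i\delta^3)$ over $[2-\delta/2,2]$. By Lemma A.3 the result is at least $c\delta^{3/2}$, while eigenvalues outside $[2-\delta,2+\delta]$ contribute $O(\delta^2)$. Since $k/n\le\delta^{20}$, we get $\lambda_k\ge2-\delta$.

Let $E_0$ be $\lambda_k$ rounded down to a multiple of $1/n$. We apply concentration bounds simultaneously for all possible values of $E_0$. Set
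$$E_1=2+\delta,\qquad \eta=\delta^{1/4}k/n,\qquad \mathcal I[F]=\frac1\pi\int_{E_0}^{E_1}\operatorname{Im}F(E+i\eta)\,dE.$$
On this segment, Lemma A.3 gives
$$g=-1+O_\prec(\sqrt\delta),\qquad \Psi\prec\delta^{1/8}k^{-1/2},\qquad \chi\prec\delta^{1/8}d^{-1/2}.$$

At height $\eta_*$ in place of $\eta$, the weights of $\phi_i\phi_i^\top$ in $\mathcal I[G]$ and in $K$ differ by at most $C\sum_{j=0,1}\eta_*/(\eta_*+|\lambda_i-E_j|)$. By (6) and dyadic summation, this changes each entry by $O_\prec(1/n)$.

By Cauchy's theorem, raising the height to $\eta$ adds two vertical integrals. At height $t$, their integrands are $O(1)$ on the diagonal and $O_\prec(d^{-1/2}+(nt)^{-1/2})$ off it. Therefore
$$K_{vv}-\mathcal I[G_{vv}]\prec\delta^{1/8}\frac kn,\qquad K_{va}-\mathcal I[G_{va}]\prec\delta^{1/8}\frac k{n\sqrt d}\quad(v\ne a).\tag{8}$$

Deleting $v$ changes $H-E_0\Delta$ by rank $O(d)$. By inertia, the graph without $v$ has $O(k)$ eigenvalues above $E_0$. The same comparison for that graph gives $\int_{E_0}^{E_1}\iota\,dE\prec k/n$.

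*Step 2: diagonal entries.* Put $Q=\mathcal I[G^v]$. Its spectral weights lie between $0$ and $\min(1,C/(1+\lambda^2))$. By (7) and Lemma A.2,
$$Q_{aj}\prec k/n,\qquad \|Qe_a\|^2\le2Q_{aa},\qquad \bar h^\top Q\bar h\le C/n.$$
The Ward identity gives $\operatorname{Im}G_{vv}=\eta|G_{vv}|^2(\Delta_v+\zeta^*\Delta\zeta)$, and $\|\zeta-G^vh\|\prec\beta\sqrt{\iota/\eta}$. Integrating and using Cauchy–Schwarz, we find
$$\mathcal I[G_{vv}]=w^\top Qw+O_\prec(\delta^{1/8}k/n).$$
Now apply Lemma A.1, and use $\|Q-\mathcal I[G]\|_*\prec\delta^{-1/4}$ from (7):
$$\mathcal I[G_{vv}]=\tfrac1n\operatorname{tr}\big((I+\vartheta\sigma_v\Sigma)\mathcal I[G]\big)+O_\prec(\delta^{1/8}k/n).$$
Summing against $\sigma_v$ gives $\operatorname{tr}\Sigma\mathcal I[G]\prec\delta^{1/8}k$. By (8), $\operatorname{tr}\mathcal I[G]=k(1+O_\prec(\delta^{1/8}))$, and the same then holds for $\operatorname{tr}Q$. The argument also applies to the graph without $v$, with the same $E_0$ and $\eta$. Hence
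$$\mathcal I[G_{vv}],\ Q_{aa}=\big(1+O_\prec(\delta^{1/8})\big)k/n.\tag{9}$$

*Step 3: off-diagonal entries.* Call an error *negligible* if it is $O_\prec(\delta^{1/8}k/(n\sqrt d))$. A term whose imaginary part is $O_\prec(\chi\iota)$ is negligible after applying $\mathcal I$.

Write $\xi=(zg^v/d)h+\xi'$. The vector $\xi'$ is supported on $S$, and $\xi'_j\prec\chi/d$ by Lemma A.3. Since $\zeta_j=-G_{vj}/G_{vv}$, (7) gives $\operatorname{Im}\xi'_j\prec\iota/d$. Bernstein's inequality gives $\sum_{j\in S}|G^v_{aj}|\prec d\chi$. Thus $G_{vv}(G^v\xi')_a$ has imaginary part $O_\prec(\chi\iota)$. Up to this term,
$$G_{va}=-\Gamma\big(w_aG^v_{aa}+(G^v\bar h)_a+L\big),\qquad L=\sum_{j\ne a}w_jG^v_{ja},$$
where $\Gamma=G_{vv}(1+zg^v/d)$. Here $\Gamma=g^v/\Delta_v+O_\prec(\chi)$ and $\operatorname{Im}\Gamma=\operatorname{Im}G_{vv}+O_\prec(\iota/d)$. We treat the three terms in order.

Both $\operatorname{Re}\Gamma$ and $\operatorname{Re}G^v_{aa}$ equal $-1+O_\prec(\sqrt\delta)$. By (9), the first term contributes $(2k/n)w_a$ and a negligible error.

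By Cauchy–Schwarz and (4), the second contributes at most $C(Q_{aa}\,\bar h^\top Q\bar h)^{1/2}=O(\sqrt k/n)$ and a negligible error.

For the third, Lemma A.1 gives $L\prec\chi$ and $\operatorname{Im}L\prec\iota$. We may therefore replace $\Gamma$ by $g^v/\Delta_v$. The matrix
$$\mathcal I[g^vG^v]+Q=\frac1\pi\int_{E_0}^{E_1}\big(\operatorname{Re}(g^v+1)\operatorname{Im}G^v+\operatorname{Im}g^v\operatorname{Re}G^v\big)\,dE$$
is independent of $w$ for fixed $E_0$. Its off-diagonal entries are $O_\prec(\sqrt\delta\,k/n)$ and its column norms are $O_\prec(\delta^{1/8}\sqrt{k/n})$. By Lemma A.1, its contribution is negligible. What remains is $\Delta_v^{-1}\sum_{j\ne a}w_jQ_{ja}$.

Lemma A.1 bounds this sum by $O_\prec(k/(n\sqrt d))$. So all off-diagonal entries of $\mathcal I[G]$ obey that bound, and the same argument for the graph without $v$ gives it for $Q$. With this information, Bernstein's inequality bounds the sum, outside probability $n^{-10}$, by
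$$C\frac{\sqrt{k\log n}}n+O_\prec\Big(\frac k{nd}\Big).$$

Since $\sqrt d\,w_a=A_{va}+o(1)$, this proves the theorem for $\tau=0$. By (8) and (9), $\|x_v\|^2=(1+o(1))k$. Gaussian noise therefore changes all inner products of distinct nodes by $O(\sqrt{k\log n})$ with high probability. ∎

**Proof of Proposition 3.3.** Since $\sum_v\|x_v\|^2=nk$, the mutual information between $A$ and the noisy encodings is at most $\frac{nk}2\log(1+\tau^{-2})$. Consider the event that the estimator is correct and $A$ has at least $nd/4$ edges. If $A$ were independent of the encodings, its probability would be at most $(2d/n)^{nd/4}$. By data processing for relative entropy, its true probability is at most
$$\frac{\frac{nk}2\log(1+\tau^{-2})+\log2}{\frac{nd}4\log(n/2d)}=o(1).$$
Finally, $A$ has at least $nd/4$ edges with high probability. ∎

## C PROOFS FOR LABEL RECOVERY

### C.1 Background and Lemmas Near the Spectral Edge

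In this appendix we choose $\kappa$ with
$$n^{2/5+\varepsilon/5}\le\kappa\le n^{-\varepsilon/5}\min(d,n^{4/7}),\qquad\text{and set}\qquad \rho=(\kappa/n)^{1/3},\quad \omega=\frac1{\rho\sqrt\kappa}.$$
For a small $c=c(\varepsilon)>0$ we have $\rho\le n^{-c}\omega\le n^{-2c}$. Fix $\nu>0$ much smaller than $c$. We write $X\lessapprox Y$, or $X=\tilde O(Y)$, for $X\prec n^{C\nu}Y$.

When taking expectations, we set a resolvent to zero if its graph has a degree outside $[d/2,2d]$. All quantities are then polynomially bounded, so exceptional events are harmless.

**Lemma C.1.** *With very high probability, $\lambda_1\le2+\rho^2$.*

*Proof.* Since $\mathbb EH$ has one positive eigenvalue, it suffices to bound the largest eigenvalue with $W$ in place of $H$. We make that replacement in this proof. Fix $E\in[2+\rho^2,2+\delta]$ and put $J=\operatorname{Im}g$.

We prove $J\le n^\nu\eta/\rho$ along a bounded number of heights, decreasing from $1$ to $n^{-3/5}$ by factors of at most $n^\nu$. The claim holds at $\eta=1$. Since $\eta J$ is increasing in $\eta$, the claim at one height gives $J\le n^{3\nu}\eta/\rho$ down to the next. On this range, Lemma A.3 gives
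$$\chi\lessapprox(n\rho)^{-1/2}+n^{-2/5}\le n^{-c}\rho^2,\qquad \beta\lessapprox n^{-c}\rho.$$
As $|m-1/m|\ge2\rho$, continuity in $\eta$ keeps $g$ near the root $m$, with $g-m=o(\rho)$. Also $|m|\le|m(2+\rho^2)|=1-\rho+O(\rho^2)$. The Ward identity, (2) and (7) now yield
$$\Delta_v\operatorname{Im}G_{vv}\le(1-\rho/2)\,w^\top(\operatorname{Im}G^v)w+O_\prec(\beta\iota)+3\eta.$$

By (7), $\operatorname{Im}g^v=J(1+O_\prec(1/(n\eta)))$. For a fixed integer $p$, multiply the inequality by $J^{p-1}$, replace this factor by $(\operatorname{Im}g^v)^{p-1}$, and integrate over $w$. The quadratic form becomes $n^{-1}\operatorname{tr}((I+\vartheta\sigma_v\Sigma)\operatorname{Im}G^v)$. Return to $G$ using (7) and average over $v$, which cancels the term with $\sigma_v$. We obtain
$$\mathbb EJ^p\le(1-\rho/3)\,\mathbb EJ^p+C\eta\,\mathbb EJ^{p-1},$$
up to an error smaller than every power of $n$. Hölder's and Markov's inequalities prove the claim at the next height.

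At $\eta=n^{-3/5}$, an eigenvalue within $\eta$ of $E$ would force $J\ge1/(2n\eta)\gg n^\nu\eta/\rho$. A union bound over a grid of $E$, together with (1), finishes the proof. ∎

Let $\mathcal D=\{z:|z-2|\le3\rho^2,\ |\operatorname{Im}z|\ge n^{-\nu}\rho^2\}$. Within distance $n^{-\nu}\rho^2/2$ of $\mathcal D$, we have $m=-1+O(\rho)$ and $|\operatorname{Im}m|\ge cn^{-\nu}\rho$. Lemma A.3 gives $\Psi^2\lessapprox(\rho+\chi/\rho)/(n\rho^2)$ there. Solving this inequality and using (7) and Lemma A.2, we get
$$\begin{gathered}\chi\lessapprox\rho\kappa^{-1/2},\qquad \beta\lessapprox n^{-c}\kappa^{-1/2},\qquad |g-m|\lessapprox\kappa^{-1/2},\qquad \|G\|\lessapprox\rho^{-2},\\ \|Ge_a\|^2+\|G-G^v\|_*\lessapprox\rho^{-1},\qquad \|G^v\bar h\|\lessapprox n^{-c}(\kappa\rho)^{-1/2}.\end{gathered}\tag{10}$$

**The filter.** Fix a nonzero smooth $f_*$ with values in $[0,1]$ and support in $(0,1)$. Put $f(\lambda)=f_*((2-\lambda)/\rho^2)$ and $f_i=f(\lambda_i)$. The Helffer–Sjöstrand formula states that
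$$f(\lambda)=\frac1\pi\int\frac{\bar\partial\tilde f(z)}{\lambda-z}\,d^2z.$$
For any fixed $p$, the extension $\tilde f$ can be supported in $|z-2|\le3\rho^2$, with $|\bar\partial\tilde f|\le C_p\rho^{-2}(|\eta|/\rho^2)^p$. Take $p$ large and restrict the integral to $\mathcal D$. This defines a linear functional $\mathcal L$ with
$$|\mathcal L[F]|\le C\rho^2\sup_{\mathcal D}|F|,\qquad \mathcal L\big[(\lambda-z)^{-1}\big]=f(\lambda)+O(n^{-10}),\qquad \mathcal L[1]=O(n^{-10}).$$
In particular, $n^{-1}\sum_if_i=(1+o(1))\mathcal L[m]\asymp\rho^3$. Also $\operatorname{Im}g(2+i\rho^2)=O(\rho)$. With Lemma C.1, these give
$$\#\{i\ge1:\lambda_i\ge2-\rho^2\}\asymp\kappa.\tag{11}$$

### C.2 Products of Two Resolvents

Here we allow $\gamma=1$. Let $y_a=\sigma_a\mathbf 1\{a\in V_{\rm tr}\}$, $Y=\operatorname{diag}y$ and $R=\Delta^{1/2}G\Delta^{1/2}$. For $z,z'\in\mathcal D$, a prime denotes evaluation at $z'$. Define
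$$M=G\Delta YG',\qquad X_v=(RYR')_{vv}=\Delta_vM_{vv},\qquad q_v=h^\top M^vh,\qquad \mathcal N_v=\sum_{a\ne j}w_aM^v_{aj}w_j,$$
$$t_0=\frac{\operatorname{tr}M}n,\qquad \Theta=\frac{mm'}{1-\vartheta mm'},\qquad \mathcal F=\frac{\|RYR'\|_F}n,\qquad \mathcal E=\frac{n^{-c}}{\kappa\rho}.$$
We write $\equiv$ for equality up to a bounded function of $z$ alone plus a bounded function of $z'$ alone. Such terms vanish under $\mathcal L\otimes\mathcal L$, up to $O(n^{-10})$. They also vanish under the alternating sum over $\{z,\bar z\}\times\{z',\bar z'\}$ that turns $RYR'$ into $\operatorname{Im}R\,Y\operatorname{Im}R'$.

**Lemma C.2.** *Uniformly on $\mathcal D^2$,*
$$\frac1n\sum_v\sigma_vX_v\equiv\Theta\Big(\gamma+\frac1n\sum_v\sigma_v\mathcal N_v\Big)+\tilde O(\mathcal E+\kappa^{-1/2}\mathcal F),\tag{12}$$
$$X_v\equiv gg't_0+mm'(y_v+\vartheta\gamma\sigma_v\Theta)+\tilde O(\mathcal E+\mathcal F),\tag{13}$$
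$$q_v\equiv n^{-1}\operatorname{tr}M^v+\vartheta\gamma\sigma_v\Theta+\tilde O(\mathcal E+\mathcal F).\tag{14}$$

*Proof.* By (10), each of $\chi$, $\beta\omega$ and $1/\kappa$ is $\tilde O(\mathcal E)$. The entries of $M^v$ are $\tilde O(1/\rho)$, and its row and column norms are $\tilde O(\sqrt n\,\omega)$. Moreover $\|M-M^v\|_*/n\lessapprox1/\kappa$ and $\mathcal F\lessapprox\omega$.

By Lemma A.1, the entries of $M^vh$ and $h^\top M^v$ are $\tilde O(\omega)$. In $\zeta^\top\Delta Y\zeta'$, the terms containing $\xi$ therefore contribute $\tilde O(\beta\omega)$, and replacing $\Delta$ by $\Delta^v$ costs $O_\prec(\beta^2)$. By Lemma A.1 and the last bound in (10), the terms of $q_v$ containing $\bar h$ are $\tilde O(\mathcal E)$. With $t=n^{-1}\operatorname{tr}\Sigma M$, we obtain
$$\begin{aligned}M_{vv}&=G_{vv}G'_{vv}(\Delta_vy_v+q_v)+\tilde O(\mathcal E),\\ q_v&=t_0+\vartheta\sigma_vt+\sum_a(w_a^2-s_{va})M^v_{aa}+\mathcal N_v+\tilde O(\mathcal E),\end{aligned}\tag{15}$$
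where $\mathcal N_v\lessapprox\mathcal E+\mathcal F$.

*A first estimate.* Equation (15) gives $M_{vv}=mm'(y_v+t_0+\vartheta\sigma_vt)+\tilde O(\omega)$. Since $\sum_a y_a=O(1)$, Lemma A.3 gives $n^{-1}\operatorname{tr}YR\prec\chi$. The divided difference of this function is $n^{-1}\operatorname{tr}RYR'$. It is $\tilde O(\chi/\rho^2)=\tilde O(\omega)$, using Cauchy's estimate when $z,z'$ are close. Hence $t_0\lessapprox\omega$.

Averaging against $\sigma_v$ gives $t=\gamma/(1-\vartheta)+\tilde O(\omega)$, and so
$$M_{aa}=y_a+\frac{\vartheta\gamma\sigma_a}{1-\vartheta}+\tilde O(\omega).$$
The same estimate holds for $M^v_{aa}$.

*The refined estimate.* Below, "const" denotes a quantity of size $O_\prec(d^{-1/2})$ that may depend on $v$ but not on $z,z'$. By the first estimate and Lemma A.1, the sum over $a$ in (15) is $\text{const}+\tilde O(\omega/\sqrt d)$. Substitute $G_{vv}=g/\Delta_v+O_\prec(\chi)$. Replacing each $\Delta_v$ by $1$ makes an error of the same form. Thus
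$$M_{vv}=gg'(y_v+t_0+\vartheta\sigma_vt+\mathcal N_v)+\text{const}+\tilde O(\mathcal E),$$
and likewise for $X_v$. Averaging against $\sigma_v$ and solving for $t$ gives
$$t=\frac{gg'}{1-\vartheta gg'}\Big(\gamma+\frac1n\sum_v\sigma_v\mathcal N_v\Big)+\text{const}+\tilde O(\mathcal E).$$

It remains to replace $g,g'$ by $m,m'$. In front of $\mathcal N_v$ this costs $\tilde O(\kappa^{-1/2}(\mathcal E+\mathcal F))$. For a function $F$ analytic near $(-1,-1)$, the function $F(s,s')-F(s,-1)-F(-1,s')$ has gradient $O(\rho)$ within distance $O(\rho)$ of that point. Hence $F(g,g')\equiv F(m,m')+\tilde O(\rho\kappa^{-1/2})$. This proves (12)–(14). ∎

### C.3 Upper Bounds

**Proof of Theorem 4.1.** Take $\kappa=n^{1/2+\varepsilon/2}$. By (11), the filter uses only the first $k$ eigenvectors. The Ward identity gives
$$n^2|\eta\eta'|\,\mathcal F^2=\Big|\sum_vy_v(\operatorname{Im}R\,Y\operatorname{Im}R')_{vv}\Big|.$$
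Insert (13). The term $gg't_0$ drops out because $\sum_v y_v=O(1)$, and the alternating sum of the main terms is $O(\rho^2)$. Thus $\kappa\rho\,\mathcal F^2\lessapprox\rho^2+\mathcal E+\mathcal F$, which implies
$$\mathcal E+\mathcal F\lessapprox\rho^2\sqrt n/\kappa=n^{-\varepsilon/2}\rho^2.\tag{16}$$

For $\tau=0$, the score is $n^2(\mathcal L\otimes\mathcal L)[X_v]+o(1)$. For a test node, (13) and (16) give
$$s_v=s_0+\sigma_v\gamma n^2\sum_{r\ge2}\vartheta^{r-1}\mathcal L[m^r]^2+o(\kappa^2).$$
The function $m^r$ is the Stieltjes transform of the density equal to $(-1)^{r+1}\sin(r\varphi)/\pi$ at $2\cos\varphi$. On the support of $f$, $\varphi=O(\rho)$. So $|\mathcal L[m^r]/\mathcal L[m]|$ tends to $r$ and is at most $2r$. Dominated convergence proves the claim with $c_n=\gamma n^2\mathcal L[m]^2\asymp\kappa^2$.

Now let $\tau>0$. Put $F=\operatorname{diag}(f_i)$ and $B=\sum_ay_aFx_ax_a^\top F$. By (16), $\|B\|_F\lessapprox n^{-\varepsilon/2}\kappa^2$.

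Conditionally on $\tilde x_v$ and the graph, the noise on training nodes changes $s_v$ by $O_\prec(\sqrt n\,\|F\tilde x_v\|^2)=o(\kappa^2)$. Here we used $\sum_a y_a=O(1)$ and $\sum_ax_ax_a^\top=nI$. The noise on $v$ changes $x_v^\top Bx_v$ by $\tau^2\operatorname{tr}B+O_\prec(\|B\|_F+\|Bx_v\|)$. Since $n^{-1}\sum_v\|Bx_v\|^2=\|B\|_F^2$, the error is $o(\kappa^2)$ for all but $o(n)$ nodes. ∎

**Proof of Theorem 4.2, part 1.** Unused coordinates can be discarded. Suppose first that $C'd\log n\le n^{1/2+\varepsilon}$, and keep $k=\lceil C'd\log n\rceil$ of them. With $h$ the column of the new node,
$$\langle x_*,x_a\rangle=n(b/\sqrt d)\sqrt{\Delta_a}\,(Kh)_a.$$
Separate the term $K_{aa}w_a$. The entrywise bounds on $K$ from Appendix B, Bernstein's inequality and Lemma A.2 give, for all $a$,
$$\langle\tilde x_*,x_a\rangle=\frac k{\sqrt d}\big(A_{*a}+o(1)\big)+O\big(\sqrt{k\log n}\big).$$
This identifies the neighbors of $*$. Their minority label is $\sigma_*$ with high probability.

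Otherwise $d,k\ge n^{1/2+\varepsilon/2}$. Use the construction of Theorem 4.1 with $\varepsilon/2$ and $\gamma=1$, and apply (14) to the enlarged graph with $v=*$. Then
$$x_*^\top Bx_*=s_0'+(\theta\Lambda_\theta+o(1))\,c_n\sigma_*,$$
where $s_0'$ depends only on the training graph and its labels. Given these, $x_*$ has covariance $O(I)$ and, by Lemma A.2, a mean of bounded norm. Hence $\mathbb E\|Bx_*\|^2\le C\|B\|_F^2$, and the noise adds $\tau^2\operatorname{tr}B+o(c_n)$ in probability. ∎

### C.4 The Lower Bound

**Proof of Theorem 4.2, part 2.** Take $\kappa=n^{-\varepsilon/2}\min(d,\sqrt n)$. Put $\hat x_a=\Delta_a^{-1/2}x_a$. For $\pi\in\{\mathbf 1,\sigma\}$, define the tensors
$$\mathcal M_r(\pi)=\frac1n\sum_a\pi_a\hat x_a^{\otimes r}.$$
We bound the total variation distance between the two laws of $\tilde x_*$ by Frobenius norms of these tensors, and then show that the norms are small.

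*Step 1: interpolating between the labels.* Condition on the training graph. For $t\in[-1,1]$, let $p_a(t)$ be the small root of
$$p_a(1-p_a)=(b^2/n)(1+\vartheta t\sigma_a).$$
At $t=\pm1$ these are the edge probabilities for $\sigma_*=\pm1$. Also $\dot p_a=O(d/n)$.

Let $N_\tau$ be the density of $\tau Z_*$. On $L^1(\mathbb R^k)$, let $T_a$ be translation by $\hat x_a/\sqrt d$ minus the identity. The density of $\tilde x_*$ is $P_t=\prod_a(I+p_aT_a)N_\tau$. The factors commute and are contractions, so
$$\|\partial_tP_t\|_1\le\Big\|\sum_a\dot p_a\,T_a(I+p_aT_a)^{-1}N_\tau\Big\|_1.$$

The operator $T_a(I+p_aT_a)^{-1}$ is a combination of translations by $j\hat x_a/\sqrt d$, $j\ge0$, with geometrically decaying coefficients. The moments of these coefficients have generating function
$$\frac{e^s-1}{1+p_a(e^s-1)}=s+(1-2p_a)\frac{s^2}2+\cdots.$$
Expand the translates of $N_\tau$ by Taylor's formula in $L^1$, to a fixed order $r_0$. The Hermite isometry gives $\|\langle\mathcal M,\nabla^rN_\tau\rangle\|_1\le\sqrt{r!}\,\tau^{-r}\|\mathcal M\|$ for every symmetric tensor $\mathcal M$, in every dimension.

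At each order, the scalar coefficient of $\hat x_a^{\otimes r}$ depends on $a$ only through $\sigma_a$. At order two it is proportional to $\sigma_a$, because $\dot p_a(1-2p_a)=\vartheta\sigma_ab^2/n$. Therefore
$$\|P_1-P_{-1}\|_1\le C\Big(\|\mathcal M_2(\sigma)\|+\sum_{\substack{1\le r<r_0\\ r\ne2}}\sum_\pi d^{1-r/2}\|\mathcal M_r(\pi)\|+d\max_a\Big(\frac{\|\hat x_a\|}{\sqrt d}\Big)^{r_0}\Big).\tag{17}$$
By (6), $\|\hat x_a\|^2\prec k\le n^{-\varepsilon}d$. The last term is thus $o(1)$ for $r_0>2/\varepsilon$.

*Step 2: orders one and two.* By Lemma C.1 and (11), $|\lambda_i-2|\le\rho^2$ for $1\le i\le k$. Lemma A.2 then gives $d\|\mathcal M_1(\pi)\|^2\prec\delta$.

From now on $z=2+i\rho^2$ and $Y=\Sigma$. Put
$$\mathcal B^2=\rho^4\operatorname{tr}(\operatorname{Im}R\,\Sigma\operatorname{Im}R\,\Sigma).$$
Since $\sum_{i=1}^ku_iu_i^\top\preceq2\rho^2\operatorname{Im}R$, we have $\|\mathcal M_2(\sigma)\|\le2\mathcal B+O_\prec(\sqrt{k/d})$. Also $\mathcal F=\mathcal B/(\kappa\rho)$.

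Take the alternating sum in (12), multiply by $\kappa\rho$, and take expectations. The factor $\Theta$ is deterministic and $\mathbb E\mathcal N_v=0$. Hence
$$\mathbb E\mathcal B^2\lessapprox\kappa^2/n+n^{-c}+\kappa^{-1/2}\,\mathbb E\mathcal B,$$
so $\mathbb E\mathcal B^2\to0$.

*Step 3: higher orders.* Let $J=\rho^2\operatorname{Im}G$, so that $K\preceq2J$. By the Schur product theorem,
$$\|\mathcal M_r(\pi)\|^2\le2^rn^{r-2}\sum_{v,a}\pi_v\pi_aJ_{va}^r.\tag{18}$$
Lemma A.3 and (10) give $G_{va}=-H_{va}+\tilde O(\rho\kappa^{-1/2})$ for $v\ne a$, and the same holds for $G^v$. Thus both $J$ and $J'=\rho^2\operatorname{Im}(mG^v)$ have diagonal entries $\tilde O(\kappa/n)$ and off-diagonal entries $\tilde O(\sqrt\kappa/n)$. For $4\le r<r_0$ and $\nu$ small enough, this already gives
$$d^{2-r}\|\mathcal M_r(\pi)\|^2\lessapprox d^{2-r}\big(\kappa^{r/2}+\kappa^r/n\big)\le2n^{-\varepsilon}.$$

Order three needs cancellation. Off coordinate $v$, we have $Je_v=-\rho^2\operatorname{Im}(G_{vv}\zeta)$. By (2) and (10), this differs from $-J'w$ by a vector of Euclidean norm
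$$\tilde O\big(\rho^2(\kappa\rho)^{-1/2}\big)=\tilde O(n^{-1/2}),$$
and hence of $\ell^1$ norm $\tilde O(1)$. Lemma A.1 gives $(J'w)_a\lessapprox\sqrt\kappa/n$. Since $\kappa^2\le n$, it follows that
$$\sum_a\pi_aJ_{va}^3=-\sum_a\pi_a(J'w)_a^3+\tilde O(\kappa/n^2).$$
The coordinates of $w$ are independent and centered, with $|\mathbb Ew_j^3|\le C/(n\sqrt d)$. Given $G^v$, the sum on the right therefore has mean of modulus at most
$$\frac C{n\sqrt d}\sum_{a,j}|J'_{aj}|^3\lessapprox\frac{\kappa^3/n^3+\kappa^{3/2}/n^2}{\sqrt d}\lessapprox\frac\kappa{n^2}.$$
So for $r=3$, the nonnegative right side of (18) has expectation $\tilde O(\kappa)=o(d)$.

By Markov's inequality, every term in (17) tends to zero in probability. Therefore $\mathrm{Acc}(k)=\frac12+\frac14\mathbb E\|P_1-P_{-1}\|_1\to\frac12$. ∎
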